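# Entrainment or Chaos: A Classification of Partial First-In-First-Out Traffic Networks with Time-Varying Demands and Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traffic models without first-in-first-out (FIFO) blocking are monotone, and they settle into a periodic pattern when driven periodically. Partial FIFO models are mixed monotone, a weaker property. We determine which networks retain this predictable response when demands and link capacities vary in time. We consider connected open networks with finite storage, proportional merges, and monotone, scale-invariant diverge rules with fixed turn ratios. If every diverge is non-FIFO, or if there are no merges and every diverge follows the standard FIFO rule, then the dynamics are nonexpansive and entrain to every periodic input. In every other network, whatever its supply and demand functions, some periodic input produces a topological horseshoe. One partial FIFO junction suffices, however close it is to either classical rule. For two basic kinds of polytree, with suitably chosen supply and demand functions, periodic demand alone produces a horseshoe.

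## I. Introduction

There are two classical rules for traffic at a diverging junction. Under the *FIFO* rule [2], a congested branch restricts all branches in proportion. Under the *non-FIFO* rule, it restricts only itself. Coogan, Arcak, and Kurzhanskiy [1] argue that both are often inadequate. They propose *partial FIFO* rules that lie between the two, prove that the resulting networks are mixed monotone, and leave the behavior under time-varying demand for future work.

The basic question is whether a periodic input yields a response of the same period, a property called *entrainment*. Non-FIFO networks are nonexpansive in the $\ell^1$ norm, which is used in [3] to study their periodic solutions. FIFO trees without merges have a different monotone structure, based on cumulative flows, which does not extend to merges [4]. FIFO polytrees are globally stable under constant demand below capacity [5]. Oscillation and instability have been reported on graphs that are not polytrees [6]–[8], although [6] finds no chaos in the diverge–merge network.

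Here, we show that the networks of [3] and [4] are the only ones in the class of Section II that entrain to all periodic demands and capacities. Every other network in the class responds chaotically to some periodic input. Thus the two classical rules are isolated: each is nonexpansive at a single diverge, and no other monotone, scale-invariant rule between them is. The FIFO rule itself fails as soon as the network contains a merge.

The proof shows that emptying or jamming a link acts on differences between trajectories as a projection. Boundedness of products of projections is a familiar stability criterion for reflection maps [9] and reaction networks [10], and two classes analogous to our entraining networks appear as sufficient conditions in [11]. We also use a standard irreducibility argument for matrix semigroups [12] and a standard covering argument for horseshoes [13]. Our contribution is to classify the traffic networks for which the products are bounded, and to turn unboundedness into chaos in the given nonlinear system.

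In Section II, we present the model. In Section III, we state the classification and prove its first half, and in Section IV we prove the second half. Section V applies it to the rules of [1]. Section VI treats inputs in which only demand varies, and Section VII concludes.

## II. Network Flow Model

A network is a finite, weakly connected directed graph with links $\mathcal L$ and no self-loops. Link $l$ runs from junction $\tau(l)$ to junction $\sigma(l)$. Each junction is one of the following:

- a *source* or a *sink*, with a single link;
- a *series* junction, with one incoming and one outgoing link;
- a *merge*, with several incoming links and one outgoing link;
- a *diverge*, with one incoming link and several outgoing links, called *branches*.

Every link lies on a directed path from a source to a sink. Cycles are allowed, and off-ramps are modeled as links. A link leaving a source is an *entry*. The state is $x\in\mathcal X=\prod_l[0,\bar x_l]$.

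**Assumption 1.** Each demand function $d_l(x_l)\ge0$ is Lipschitz, nondecreasing, and zero exactly at $0$. Each supply function $s_l(x_l)\ge0$ is Lipschitz, nonincreasing, and zero exactly at $\bar x_l$.

An *input* consists of bounded, nonnegative, piecewise continuous functions of time: a demand $\delta_l$ for each entry, and capacities $c_l^{\rm in},c_l^{\rm out}$ for each link. The capacities represent signals, meters, and lane closures. The effective demands and supplies are
$$D_l=\min\{d_l(x_l),c_l^{\rm out}(t)\},\qquad S_l=\min\{s_l(x_l),c_l^{\rm in}(t)\}.$$

An entry $l$ receives $\min\{\delta_l,S_l\}$, and a link ending at a sink discharges $D_l$. At a series junction or merge with outgoing link $j$, incoming link $k$ sends $D_k\min\{1,S_j/\sum_iD_i\}$, where the sum is over the incoming links and zero demand gives zero flow. At a diverge, label the incoming link $0$ and the branches $1,\dots,n$. Branch $j$ receives $q_j(D_0,S_1,\dots,S_n)$, and link $0$ sends $q_0=\sum_jq_j$. Finally, $\dot x_l=F_l(t,x)$ is inflow minus outflow.

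**Assumption 2.** Each diverge has turn ratios $\beta_j>0$ summing to one, and a Lipschitz rule $q=(q_1,\dots,q_n)$ such that:

- (A1) $q_j(d,s)\le s_j$, and $q(d,s)=\beta d$ whenever $\beta d\le s$;
- (A2) $q$ is nondecreasing in each argument;
- (A3) $q(\lambda d,\lambda s)=\lambda q(d,s)$ for $\lambda>0$.

Condition (A1) says that supplies are respected and that free flow follows the turn ratios. Condition (A2) says that congestion on one branch may obstruct another but does not reroute vehicles to it. Condition (A3) says that the rule has no preferred scale of flow.

By (A1) and (A2), $q^{\rm F}\le q\le q^{\rm NF}$, where
$$q_j^{\rm F}=\beta_j\min\{d,\min_is_i/\beta_i\},\qquad q_j^{\rm NF}=\min\{\beta_jd,s_j\}\tag{1}$$
are the FIFO and non-FIFO rules. Following [1], a rule is *partial FIFO* if $q\ne q^{\rm NF}$ and $q(d,s)\neq0$ at some point where one supply is zero. Different diverges may have different rules.

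## III. Classification of Traffic Flow Networks

**Definition 1.** A network is *pure* if every diverge has the rule $q^{\rm NF}$, or if there are no merges and every diverge has the rule $q^{\rm F}$.

**Theorem 1.** *Consider a network satisfying Assumptions 1 and 2, with demands and capacities as inputs.*

*(i) If the network is pure, there is a norm in which the distance between two trajectories with the same input never increases. Under every $T$-periodic input, each trajectory converges to a $T$-periodic trajectory.*

*(ii) If the network is not pure, the following hold.*

- *(a) Sensitivity. There is $\rho_0>0$ such that any two distinct interior states are driven more than $\rho_0$ apart by some common input.*
- *(b) Chaos. There are $T>0$, a $T$-periodic input, and disjoint compact sets $K_0,K_1$ such that every binary sequence $(a_n)_{n\ge0}$ is followed by a trajectory with $x(nT)\in K_{a_n}$ for all $n$. If the sequence has period $k$, the trajectory can be chosen $kT$-periodic.*
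- *(c) Subharmonics. For each $k\ge2$ there are $T>0$, a $T$-periodic input, disjoint compact sets $K_0,K_1$, and a nonempty open set of initial states for which $x(nT)\in K_1$ when $k$ divides $n$, and $x(nT)\in K_0$ otherwise.*

Part (i) uses the ideas of [3], [4], and we include it for completeness.

*Proof of (i).* Let $e$ be the difference of two trajectories.

Suppose all diverges are non-FIFO. Then $F_l$ is nondecreasing in $x_m$ for $m\ne l$, and $\sum_lF_l$ is nonincreasing in each $x_m$. Changing one coordinate at a time gives $\dot e=A(t)e$, where $A$ is bounded, has nonnegative off-diagonal entries, and has nonpositive column sums. Its transition matrix is nonnegative with column sums at most one, so $\|e\|_1$ does not increase.

In the other case the graph is a rooted tree. Let $\pi_l$ be the product of the turn ratios on the path to $l$. Each link $l$ at junction $v$ carries the flow $\pi_lg_v$, where $g_v$ is nondecreasing in the incoming density and nonincreasing in the outgoing densities. Write
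$$e_l=\pi_l(N_{\tau(l)}-N_{\sigma(l)}),$$
which determines $N$ up to a constant, and let $\dot N_v$ be the difference of the two values of $g_v$. Then $\dot N_v=\sum_wa_{vw}(t)(N_w-N_v)$ with bounded $a_{vw}\ge0$. The transition matrix is row-stochastic, so the norm $\|e\|=\max N-\min N$ does not increase.

In both cases, the diagonal entries of the transition matrix over $[0,T]$ are at least some $\theta\in(0,1)$ independent of the trajectories. Hence the period map is $\Phi=\theta\,\mathrm{id}+(1-\theta)Q$ with $Q:\mathcal X\to\mathbb R^{\mathcal L}$ nonexpansive. By Ishikawa's lemma [14], in any norm, a bounded sequence of iterates of such a map that stays in its domain satisfies $\Phi^{n+1}(x)-\Phi^n(x)\to0$. Every limit point is therefore fixed, and nonexpansiveness gives convergence to it. ∎

## IV. Chaos in Networks That Are Not Pure

We construct inputs that amplify a perturbation and inputs that fold it. Let $e=x-x^*$ with $x^*=\bar x/2$. Write $|\cdot|$ for the $\ell^1$ norm and $u_l$ for the $l$th unit vector.

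Let $\Gamma_{jl}=\beta_j$ if link $j$ follows link $l$, and $\Gamma_{jl}=0$ otherwise, with $\beta_j=1$ when $\tau(j)$ is not a diverge. Since every link leads to a sink, $\Gamma$ has spectral radius less than one.

### A. Attainable maps

A map is *attainable* on a compact set if it is a uniform limit there of transition maps generated by inputs of finite duration. Transition maps are Lipschitz. Hence $H_2\circ H_1$ is attainable on $Q$ whenever $H_1$ is attainable on $Q$ and $H_2$ is attainable on $H_1(Q)$.

**Lemma 1.** *If $Q$ and $Q+w$ are compact subsets of the interior of $\mathcal X$, then some input translates $Q$ by $w$.*

*Proof.* Let $\lambda$ be the indicator vector of the entries. Every link is reachable from an entry, so $f=(I-\Gamma)^{-1}(\lambda-\kappa w)$ is positive for small $\kappa>0$. Take $\delta_l=\varepsilon$, $c^{\rm out}=\varepsilon f$, and $c^{\rm in}$ large. For small $\varepsilon$, every link discharges $\varepsilon f_l$ throughout $Q+[0,1]w$. Thus $\dot x=\varepsilon\kappa w$ there. ∎

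Fix a junction $v$ and a vector $C\ge0$ indexed by its links. Let $q_l(C)$ be the flow between link $l$ and $v$ when the effective demands and supplies equal $C$, taking $\delta$ large at a source. Let $C^i$ be $C$ with entry $i$ replaced by zero. Put $\chi_l=1$ for incoming links and $\chi_l=-1$ for outgoing links.

If $q_i(C)>0$, the *reset* of link $i$ at $(v,C)$ is
$$e\mapsto e-e_ib,\qquad b_l=\chi_l\chi_i\,\frac{q_l(C)-q_l(C^i)}{q_i(C)},\tag{2}$$
with $b_l=0$ for links not at $v$. Note that $b_i=1$. The *one-sided reset* applies (2) when $\chi_ie_i<0$ and is the identity otherwise.

**Lemma 2.** *A reset and its one-sided version are attainable on some ball $|e|\le\rho_0$. Moreover, the reset is a uniform limit of transition maps, called leaky resets, that fix $0$, change only coordinates at $v$ with $C_l>0$, and send $e_i$ to $h(e_i)$ with $h$ strictly increasing.*

*Proof.* Let $y=x_i$ if $i$ is incoming, and $y=\bar x_i-x_i$ otherwise. Translate $x_i$ so that $y=2\rho_0+\chi_ie_i$. Set the capacities at $v$ to $\varepsilon C$ and all others to zero, and run for time $t_1/\varepsilon$, where $t_1\le4\rho_0/q_i(C)$.

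The other densities move by $O(\rho_0)$. For small $\rho_0$ and $\varepsilon$, their effective demands and supplies at $v$ therefore remain $\varepsilon C_l$. By homogeneity, the flows in the rescaled time $\varepsilon t$ are those of $C$ with entry $i$ replaced by $\theta=\min\{C_i,d_i/\varepsilon\}$, or by $\theta=\min\{C_i,s_i/\varepsilon\}$ if $i$ is outgoing.

Now $y$ is nonincreasing, and $\theta=C_i$ outside an interval of values of $y$ that shrinks to $\{0\}$ as $\varepsilon\to0$. For fixed $\theta_0>0$, the rescaled speed of $y$ is bounded below while $\theta\ge\theta_0$. This follows from (A2) and (A3) at a diverge, and from the explicit formulas elsewhere. So $\theta$ falls from $C_i$ to below $\theta_0$ in vanishing rescaled time.

Consequently, the flows equal $q(C)$ until time $t^*=(2\rho_0+\chi_ie_i)/q_i(C)$ and $q(C^i)$ afterwards, up to an error whose integral tends to zero uniformly in $e$. Apart from a constant, the limiting change in $x_l$ is
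$$-\chi_l\min\{t_1,t^*\}\,\big(q_l(C)-q_l(C^i)\big).$$
For each $\varepsilon$ the state remains interior, so we can translate the image of $e=0$ back to $0$. The choice $t_1=4\rho_0/q_i(C)$ gives (2), and $t_1=2\rho_0/q_i(C)$ gives the one-sided version. Finally, $y$ solves a scalar Lipschitz equation, so its transition map is strictly increasing. ∎

We use four kinds of reset.

1. The *push* $P_l$ has $b=(I-\Gamma)u_l$. At $\sigma(l)$, take $C_l=1$, $C_j=\beta_j$ on the outgoing links, and zero elsewhere.
2. The reset of an entry $r$ at its source has $b=u_r$.
3. The *move* from $i$ to $k$ has $b=u_i-u_k$. It is available between any two links at a series junction or merge: take $C=1$ on these links and on the outgoing link, and zero elsewhere. It is also available in both directions between link $0$ and a branch $j$ of a non-FIFO diverge: take $C_0=1$, $C_j=\beta_j$, and zero elsewhere.
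4. At any diverge and for any $C>0$, we write $R_i^C$, or simply $R_i$, for the reset of link $i$.

In the last item we need only $C=(1,\beta)$ and finitely many other choices, so one radius $\rho_0$ serves throughout. A *word* is a finite product of these resets, possibly empty. Words are linear, and each is attainable near $0$. Operations are listed below in the order in which they are applied.

### B. Amplification at one diverge

At a diverge with $C>0$, define
$$m_{ik}=1-\frac{q_k(C^i)}{q_k(C)}\in[0,1],\qquad z_i=\frac{\chi_ie_i}{q_i(C)},\qquad p_k=\frac{q_k(C)}{q_0(C)}.$$
Then $R_i$ replaces each $z_k$ by $z_k-m_{ik}z_i$. We have $m_{0k}=m_{kk}=1$ and $m_{i0}=\sum_{k\ge1}p_km_{ik}>0$. In particular, each $R_i$ conserves
$$z_0-\sum_{k\ge1}p_kz_k.\tag{3}$$

The *blocking matrix* $M(C)=(m_{jk})_{j,k\ge1}$ records the fraction of the flow to branch $k$ that is lost when branch $j$ jams. Let $J$ be the all-ones matrix.

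If $M\equiv I$, then $q_k$ does not depend on $s_j$ for $j\ne k$. Taking those supplies large in $q^{\rm F}\le q\le q^{\rm NF}$ gives $q=q^{\rm NF}$. Also, $M\equiv J$ exactly when every zero supply stops all flow. Since $M$ is continuous on a connected set, *a rule is partial FIFO if and only if $M(C)\notin\{I,J\}$ for some $C>0$.*

Let $E_i$ denote the *erasure* that sets $e_i$ to zero.

**Lemma 3.** *If $M(C)\notin\{I,J\}$, then some product of the maps $R_i^C$ and $E_i$, $0\le i\le n$, sends $u_0$ to $Gu_0$ with $G>1$.*

*Proof.* Start from $z=(-1,0,\dots,0)$ and apply $R_0$ to obtain $(0,1,\dots,1)$.

Suppose there are branches $j,k,l$, possibly with $k=j$, such that
$$m_{jk}=1,\qquad m_{jl}<1,\qquad m_{lk}>0.\tag{4}$$
After $R_j$ and $R_l$ we have $z_k=-(1-m_{jl})m_{lk}<0$. For $i=1,\dots,n$ in turn, apply $R_i$ if $z_i>0$. These steps increase no coordinate. They end with every branch coordinate nonpositive and with $z_k<0$. By (3), $z_0<-1$. Now erase the branches.

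Suppose instead that (4) never holds. Taking $k=j$ shows that $m_{lj}>0$ implies $m_{jl}=1$, so $M$ is a symmetric zero–one matrix. The failure of (4) then says that $m_{jk}=1$ defines an equivalence relation. Since $M\notin\{I,J\}$, there are distinct equivalent branches $j,k$ and a branch $l$ in another class.

Apply $E_j$ and put $\gamma=m_{k0}>0$. The sequence $R_k,R_0,R_j,E_0$ acts on $(z_0,z_j,z_k,z_l)$ by
$$(0,0,1,c)\to(-\gamma,-1,0,c)\to(0,\gamma-1,\gamma,c+\gamma)\to(*,0,1,c+\gamma)\to(0,0,1,c+\gamma).$$
Repeat it until $m_{l0}z_l>1$, apply $R_l$, and erase the branches. ∎

### C. Amplification in the network

**Lemma 4.** *If the network is not pure, the set of words is unbounded.*

*Proof.* Say that a link $k\ne i$ is *behind* $i$ if every path from a source to $k$ uses $i$. We first show:

$(*)$ For every link $i$, some reset of $i$ changes no coordinate behind $i$.

For an entry, use the reset at its source. Otherwise let $i'$ precede $i$ on a shortest path from a source, so that $i'$ is not behind $i$. At a series junction or merge, move $i$ to $i'$. At a diverge, use $R_i$, which affects only $i$, $i'$, and the other branches leaving $i'$. None of these is behind $i$. This proves $(*)$.

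*Case 1: some diverge has a rule other than $q^{\rm F}$ and $q^{\rm NF}$.* We claim that each $E_i$ agrees with a reset on the coordinates $e_0,\dots,e_n$ of this diverge. For $E_0$, use $(*)$. For a branch $j$, use $P_j$ unless link $0$ follows $j$. In that event, the predecessor of $0$ on a shortest path from a source is not a branch of this diverge. So $\sigma(j)$ is a merge, and we move $j$ to that predecessor.

Lemma 3 now gives unbounded words unless $M\equiv J$. Suppose $M\equiv J$. Since $q\ne q^{\rm F}$ and $q^{\rm F}\le q\le q^{\rm NF}$, there is $C>0$ for which the branch flows are not proportional to $\beta$. Choose $j,k$ with
$$G=\frac{q_k(C)\beta_j}{q_j(C)\beta_k}>1.$$
The sequence $R_j^C,R_k^{(1,\beta)}$ sends $(e_j,e_k)=(1,0)$ to $(G,0)$, whatever the other coordinates are. Its powers are unbounded.

*Case 2: every diverge has the rule $q^{\rm F}$ or $q^{\rm NF}$.* There are a FIFO diverge $v$ and a junction $w$ that is a merge or a non-FIFO diverge. Choose them as close as possible in the undirected graph. They are joined by a chain of links whose interior junctions are all series junctions. At $v$ we use $C=(1,\beta)$, for which every $m_{ik}$ equals one.

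Suppose first that a link outside the chain joins $v$ and $w$. The chain is then a single link, so two links join $v$ and $w$. If $w$ were a diverge, these links would form a cycle unreachable from any source. Hence $w$ is a merge, and some branch $j$ of $v$ enters it. There are two possibilities.

- The outgoing link of $w$ is link $0$ of $v$. Move $0$ to $j$ at $w$, then apply $R_j$. This sends $(e_0,e_j)=(1,0)$ to $(1/\beta_j,0)$.
- Otherwise, a second branch $k$ enters $w$. Apply $P_0$, move $k$ to $j$, and apply $R_j,P_k$. This sends $(e_0,e_j,e_k)=(1,0,0)$ to $(1+\beta_k/\beta_j,0,0)$.

Either sequence can be repeated, giving unbounded words.

Now suppose that no such link exists. Choose two links $j,k$ at $v$ outside the chain. Start with $z_k=1$ and all other coordinates zero, and apply $R_k$ and $R_j$ alternately. The pair $(z_j,z_k)$ alternates between $(0,1)$ and $(-1,0)$. Each step deposits a fixed amount, of alternating sign, in the chain link at $v$. After each step, move the deposit along the chain to its link at $w$.

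If $w$ is a merge, or if the chain enters $w$, move deposits of the two signs to two different further links at $w$. They accumulate there without bound.

Otherwise, $w$ is a diverge and the chain leaves it. Move each deposit to the incoming link $i$ of $w$. Pass the positive deposits to another branch of $w$, and remove the negative ones by $(*)$. That branch, the chain, and the links $j,k$ are all behind $i$, so the positive deposits again accumulate. ∎

**Lemma 5.** *Suppose the network is not pure. Every $e\ne0$ has an unbounded orbit under the words. For each entry $r$, the projection $\Pi:e\mapsto e_ru_r$ is attainable near $0$, and so is $\xi u_r\mapsto G\xi u_r$ for some $G>1$.*

*Proof.* Let $U\ne\{0\}$ be a subspace invariant under all words. If some vector in $U$ has $e_i\neq0$, then $U$ contains the vector $b$ of each reset of $i$ in use. For every successor or predecessor of $i$, one of these vectors has a nonzero entry there. By connectedness, no coordinate vanishes identically on $U$. So $U$ contains every column of $I-\Gamma$, and $U=\mathbb R^{\mathcal L}$.

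The vectors with bounded orbits form an invariant subspace. It is proper by Lemma 4, so it is $\{0\}$.

The vectors $e$ for which $(We)_r$ is bounded over all words $W$ also form an invariant subspace. If it contained $u_r$, then the rows $u_r^TW$ would be uniformly bounded. These rows span the dual space, because their common kernel is invariant and omits $u_r$. Choosing a basis $u_r^TW_i$ and bounding the rows $u_r^TW_iW$ would then bound all words, a contradiction. Hence $|(Wu_r)_r|>1$ for some word $W$.

Push all links other than $r$ repeatedly, in cyclic order. This preserves $e_r$ and does not increase $|e|$. It sends the other coordinates to zero, because every link leads to a sink. Thus $\Pi$ is attainable, and $(\Pi W)^2$ gives the required amplification. ∎

### D. Folding

**Lemma 6.** *Suppose the network is not pure. There is an entry $r$ such that, for every small $\rho>0$, a map $\xi u_r\mapsto\psi(\xi)u_r$ is attainable on $|\xi|\le\rho$, with $\psi$ continuous and $\psi(0)=0<\psi(\pm\rho)$.*

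*Proof.* Among the diverges with $q\ne q^{\rm NF}$, choose one whose incoming link $0$ is nearest to a source. A shortest path from an entry $r$ to link $0$ crosses only junctions at which moves are available in both directions. Choose $C>0$ and branches $j\ne k$ with $m_{jk}>0$.

Move $\xi$ from $r$ to link $0$ and apply $R_0$, so that $e_j=p_j\xi$ and $e_k=p_k\xi$. Apply the one-sided push of $k$, a leaky push of $j$, and $R_j$. This leaves
$$e_k=p_k\max\{\xi,0\}-\kappa\,h(p_j\xi),\qquad \kappa=m_{jk}p_k/p_j>0.\tag{5}$$
The right side vanishes at $0$. It is positive at $-\rho$ because $h$ is strictly increasing. It is positive at $\rho$ if the leaky push is close enough to the exact push, since $h$ is then uniformly small.

Clear the path by moving all its coordinates back to $r$ and resetting $r$ at its source. This leaves $e_k$ unchanged. Apply $R_k$, which puts a positive multiple of (5) in link $0$. Move this to $r$ and apply $\Pi$. ∎

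*Proof of Theorem 1(ii).* (a) Suppose the two states differ by $e$ with $0<|e|\le\rho_0$. Translate the first to $x^*$. By Lemma 5, there is a shortest word $W$ with $|We|>\rho_0$. All earlier images lie in the ball of Lemma 2, so $W$ is attainable on $\{0,e\}$.

(b) Take $r,\rho,\psi$ from Lemma 6. Choose $c\in(0,\rho)$ and an integer $N$ with $c+4\rho G^{-N}<\min\psi(\pm\rho)$, and put
$$\Psi(\xi)=G^N(\psi(\xi)-c)-2\rho.$$
By the intermediate value theorem, there are closed intervals $I_0\subset[-\rho,0)$ and $I_1\subset(0,\rho]$ that $\Psi$ maps onto $[-2\rho,2\rho]$, sending their two endpoints to opposite endpoints. Let
$$K_a=\{e:\ e_r\in I_a,\ |e_l|\le\rho\text{ for }l\ne r\}.$$

The map $e\mapsto\Psi(e_r)u_r$ is composed of $\Pi$, the fold, two translations, and $N$ amplifications. On $K_0\cup K_1$, the argument of each amplification is at most $4\rho$, whatever $N$ is. The map is therefore attainable there for small $\rho$. Choose an input whose transition map $\Phi$ approximates it with error less than $\rho$, and repeat this input periodically.

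Given a sequence of period $k$, consider the equations
$$\Phi(e^n)-e^{n+1}=0,\qquad e^n\in K_{a_n},\quad n\in\mathbb Z/k\mathbb Z.$$
Component $r$ of equation $n$ has opposite signs at the two endpoints of the range of $e^n_r$. Component $l\ne r$ has opposite signs at $e_l^{n+1}=\pm\rho$. The Poincaré–Miranda theorem [15] states that a continuous map on a box has a zero if each component has opposite weak signs on its own pair of opposite faces. This gives the periodic trajectory. Arbitrary sequences follow by compactness.

(c) Taking preimages, choose $\xi^*$ in the interior of $I_1$ such that $\Psi(\xi^*),\dots,\Psi^{k-1}(\xi^*)$ lie in the interior of $I_0$ and $\Psi^k(\xi^*)=3\rho/2$. Translations and the one-sided reset at the source make
$$e\mapsto\min\{\Psi(e_r),\xi^*\}\,u_r$$
attainable. On a small closed ball $U\subset K_1$ about $\xi^*u_r$, its first $k-1$ iterates take values in the interior of $K_0$, and its $k$th iterate is the constant $\xi^*u_r$. A sufficiently close transition map therefore satisfies $\Phi^n(U)\subset K_0$ for $0<n<k$, and $\Phi^k(U)\subset U$. ∎

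We remark that Lemma 6 also rules out other orders of the kind considered in [1], [4]. If the network is not pure, no closed, convex, pointed cone with nonempty interior orders its trajectories under all inputs. Such a cone would contain a vector $w$ with $w_r\ne0$, and attainable maps would preserve its order. For small $\rho$, apply $e\mapsto\psi(e_r)u_r$ along the line through $w$. Since $\psi$ both rises and falls, the cone would contain $u_r$ and $-u_r$.

## V. Examples of Models Satisfying Assumption 2

The following rules from [1] satisfy (A1)–(A3) by inspection. We evaluate their blocking matrices at $C=(1,\beta)$.

**Example 1 (Convex combination).** Let $q_k=\eta_kq_k^{\rm F}+(1-\eta_k)q_k^{\rm NF}$ with $\eta_k\in[0,1]$. Then $m_{jk}=\eta_k$ for $j\ne k$.

**Example 2 (Shared and exclusive lanes).** Let $q_k=\min\{s_k,\ \eta_kq_k^{\rm F}+(1-\eta_k)\beta_kd\}$. Again $m_{jk}=\eta_k$ for $j\ne k$.

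In both examples the rule is partial FIFO unless the $\eta_k$ are all zero or all one. For every other choice, Theorem 1(ii) applies to each network containing the junction.

The numerical example of [1] has $\beta=(0.8,0.2)$ and $\eta=(0.1,0.9)$. The sequence $R_0,R_2,R_1,E_2$ empties the approach, jams the two branches in turn, and clears the smaller branch. It multiplies a perturbation of the approach by
$$1+\beta_2\eta_2(1-\eta_1)=1.162.$$

**Example 3 (Several FIFO sets).** In [1, Example 5], a fraction $\eta_{k,\varphi}$ of the traffic bound for $k$ is subject to FIFO blocking by a set $\varphi$ of branches. Here $m_{jk}=\sum_{\varphi\ni j}\eta_{k,\varphi}$ for $j\ne k$. Even two independent groups of branches, each fully FIFO and at least one containing two branches, give $M\notin\{I,J\}$.

## VI. Chaos from Demand Alone: Diverging Junction

Theorem 1 allows arbitrary supply and demand functions but uses time-varying capacities. We now dispense with the capacities in two basic configurations:

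- (I) an entry ends at a diverge with any partial FIFO rule satisfying Assumption 2;
- (II) two entries merge into a link that ends at a two-branch FIFO diverge, with any turn ratios.

In both, each branch then merges with an on-ramp, which is a further entry, into a link ending at a sink. Both networks are polytrees.

**Theorem 2.** *For each network (I) or (II), there are strictly monotone supply and demand functions satisfying Assumption 1, and periodic demands, for which conclusion (b) of Theorem 1 holds with no capacity constraints. For each $k\ge2$, such functions and demands also exist for conclusion (c).*

*Proof.* **Step 1: a model without ramps.** At first, let each branch $j$ discharge at the rate $\alpha_j(t)d_j(x_j)$, where $\alpha_j\in[0,1]$ is an input. Call the entries and branches *ports*.

In (I), choose $C>0$ with $M(C)\notin\{I,J\}$ and let $r$ be the entry. In (II), call the entries $r,r'$ and put $C_r=C_{r'}=1$ and $C_j=3\beta_j$. Fix $L>3+\max_iC_i$.

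Give each port jam density $3$. Let $y_i=x_i$ for an entry and $y_i=3-x_i$ for a branch. The demand of an entry and the supply of a branch are $C_i\min\{1,y_i\}$. The other function of each port is $L\min\{1,3-y_i\}$. In (II), the middle link $m$ has demand $L\min\{1,x_m\}$ and supply $L\min\{1,3-x_m\}$.

Measure $e$ from the state $y_i=3/2$, $x_m=2/L$, and let $q_i^*$ be the flow at the inner end of port $i$ in that state. In general,
$$\dot y_i=w_i-(\text{inner flow of port }i),$$
where $w_i$ is the flow at the outer end. While $y_i\le2$, the input can give $w_i$ any value in $[0,L]$, independently of the state. While $y_i\ge1$, the value of $y_i$ does not affect the inner flows.

Thus small translations of the ports are attainable on $\{e_m=0\}$. Holding $w_i=q_i^*$ drives a small $e_m$ to zero without disturbing the entries.

**Step 2: erasures.** Choose the constant input that gives $w_i=q_i^*+\varepsilon$ for $y_i\le2$, and hold $w_k=q_k^*$ at the other ports. Then $y_i$ rises at rate $\varepsilon$ and stops within $O(\varepsilon)$ of a ceiling $\zeta$. Here $\zeta=2$ for a branch and $\zeta=3-q_i^*/L$ for an entry.

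Over time $c/\varepsilon$, the limiting map is $y_i\mapsto\min\{y_i+c,\zeta\}$. Setting $w_i=0$ then translates $y_i$ back. Large $c$ gives $E_i$, and finite $\varepsilon$ gives its leaky version. The choice $c=\zeta-3/2$ gives $e_i\mapsto\min\{e_i,0\}$ at an entry and $e_i\mapsto\max\{e_i,0\}$ at a branch. In particular, $\Pi$ is attainable.

**Step 3: resets.** Start with $e_m=0$ and set $w_i=0$. Let $\bar q(t)$ be the inner flows when $y_i(0)=3/2$ and the other ports remain in $[1,2]$, extended by $\bar q=q^*$ for $t<0$. These flows converge to a limit $q^\infty$, as follows.

- In (I), $y_i\to0$ and $q^\infty=q(C^i)$.
- In (II) with $i$ an entry, $y_i\to0$ and $x_m\to1/L$, so the branch flows are halved.
- In (II) with $i$ a branch, the diverge flow has finite integral, and hence so does the merge flow. Therefore $x_m\to3$, $y_i\to0$, and $q^\infty=0$.

Use the open-loop input $w_k=\bar q_k(t)$ for $k\ne i$. A small perturbation $\xi$ of $y_i(0)$ delays the inner flows by exactly $\Delta=\xi/q_i^*$. The change in $y_k$ is therefore
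$$\int_0^t\big(\bar q_k(t')-\bar q_k(t'-\Delta)\big)\,dt'\ \longrightarrow\ -\Delta\,(q_k^*-q_k^\infty).$$
It is $O(\xi)$ at all times, so $y_k$ does remain in $[1,2]$.

The limit of $(y_i,x_m)$ does not depend on $\xi$. From that limit, apply $w_i=L$ until $y_i=3/2$, and match every outer flow to its inner flow at all other ports and times. Then $x_m\to2/L$. Append this fixed input to a sufficiently long first phase.

By continuous dependence, we attain a map $R_i$ that replaces $z_k=(y_k-3/2)/q_k^*$ by $z_k-(1-q_k^\infty/q_k^*)z_i$. In (I) this is $R_i^C$, and Lemma 3 gives amplification.

In (II), use the coordinates $(z_r,z_{r'},z_1,z_2)$. The map $R_i$ subtracts $z_i$ times
$$(1,0,\tfrac12,\tfrac12),\qquad(0,1,\tfrac12,\tfrac12),\qquad(1,1,1,1)$$
for $i=r$, for $i=r'$, and for a branch, respectively. The sequence $R_r,E_1$ sends $(-2,0,0,0)$ to $(0,0,0,1)$. The sequence $R_2,R_{r'},R_1,E_{r'}$ sends $(c,0,0,1)$ to $(c-\frac12,0,0,1)$. Five rounds of it, followed by $E_2$, give the gain $5/4$.

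In both networks, the fold of Lemma 6 is obtained from $R_r$, the one-sided erasure of $k$, a leaky erasure of $j$, and then $R_j,E_r,R_k,\Pi$. The proofs of (b) and (c) now apply unchanged. They use only strict inequalities for the period map on compact sets, so they tolerate small changes of that map.

**Step 4: ramps.** Let $\mu>0$ be small and $\Lambda$ large. Give the link after each ramp merge jam density $2$, demand $2\Lambda x$, and supply $\Lambda\min\{1,2-x\}$. Its interval $[0,1]$ is mapped into $[0,1)$ at all positive times, and its supply there is $\Lambda$.

Give the ramp the demand function $x/\mu$, which we write as $\Lambda\nu$, and the external demand $\Lambda\omega(t)$. Take its jam density and supply so large that the supply does not bind on the trajectories considered. The merge rule gives
$$\alpha_j=\frac1{\max\{1,\nu+d_j/\Lambda\}},\qquad \mu\dot\nu=\omega-\alpha_j\nu.$$
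As $\Lambda\to\infty$, these equations converge uniformly on bounded sets to $\alpha_j=1/\max\{1,\nu\}$ and $\mu\dot\nu=\omega-\min\{\nu,1\}$.

Choose a smooth, positive, $T$-periodic $\bar\nu$ that dips below $1$, with $1/\max\{1,\bar\nu\}$ close in $L^1$ to the required $\alpha_j$. For small $\mu$, the demand $\omega=\mu\dot{\bar\nu}+\min\{\bar\nu,1\}$ is nonnegative. In the limiting equation, $\bar\nu$ is a locally attracting periodic solution. So a short interval about $\bar\nu(0)$ is mapped into its own interior over one period, and this persists for large $\Lambda$.

Take the product of each of $K_0$, $K_1$, and $U$ with these intervals, and with $[0,1]$ for each final link. The sign conditions in (b) and the inclusions in (c) continue to hold.

Finally, add $\varepsilon x_l$ to each demand function and $\varepsilon(\bar x_l-x_l)$ to each supply function. For small $\varepsilon$ this preserves the same conditions and makes the functions strictly monotone. ∎

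With the rules of Section V, the networks in Theorem 2 are instances of the model of [1] with periodic $\delta_l(t)$. They are therefore mixed monotone polytrees that have periodic trajectories of every multiple of the input period.

## VII. Conclusions

Within the class of Section II, we have characterized the networks that entrain to all periodic demands and capacities. They are the non-FIFO networks and the FIFO trees without merges. Every other network admits unbounded amplification of small initial errors, a horseshoe, and subharmonic responses on open sets of initial states. For such networks, a proof of entrainment, by mixed monotonicity or any other method, must restrict the inputs.

Our inputs are constructed for the purpose and may have long periods, and the link data in Theorem 2 are not calibrated. We do not claim that chaos is typical, or that the horseshoes attract open sets. Rules that reroute traffic, and a complete classification when only demands vary, remain open.
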